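# Classifier-Free Guidance Is Negative Feedback: The Closed-Loop Law and the Optimal Schedule for Auto-Regressive Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) is standard in auto-regressive (AR) image generation. Recent experiments attribute its success to the removal of a repetition bias that the conditional and unconditional logits share. Yet at any fixed prefix, a shared bias passes through CFG unchanged. We prove that the correction can come from feedback, because the unconditional branch learns in context from the tokens that CFG generates. For any AR model whose unconditional branch has small in-context regret, CFG with scale $\lambda$ and temperature $\tau$ reproduces the statistics of unguided sampling at temperature $(\tau+\lambda)/(1+\lambda)$, with shared logit errors divided by $1+\lambda$. In particular, greedy CFG is a derandomized sampler at temperature $\lambda/(1+\lambda)$. For Bayes-optimal models of Markov textures, we give a variational formula for the output and an exact condition for this law to hold. Finally, we determine how much error guidance can remove. In a memoryless model with $d+1$ tokens, a shared error of variance $\sigma^2$ puts $n$ unguided tokens at KL divergence of order $n$ from the true conditional law. The best guidance schedule reduces this to $(\frac34+o(1))(\pi^2\sigma^2d^2n/2)^{1/3}$. The optimum is attained by an increasing schedule given by a cycloid.

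## 1 Introduction

AR image generators rely on CFG, which decodes from
$$\mathrm{logit}^\lambda=(1+\lambda)\,\mathrm{logit}^{\rm cond}-\lambda\,\mathrm{logit}^{\rm uncond}.$$
Zhou et al. (2026) recently examined why. They found that greedy decoding gives flat images from the conditional logits, good images from the guided logits, and the most textured images from the logit difference. They also found that the two branches nearly agree along guided outputs and that both favor repetition. They concluded that CFG corrects this shared bias, and proved such a correction for a one-layer transformer after two gradient steps.

This account leaves a puzzle. A bias $b$ present in both branches enters the guided logits as $(1+\lambda)b-\lambda b=b$, so guidance does not subtract it. Moreover, in their data model the prompt and the first token determine the image, so an exact conditional model would need no guidance. We therefore ask:

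> 1. *Which distribution does CFG generate, and what does it do to a perfectly trained model?*
> 2. *How much of a shared error can CFG remove, and with which schedule?*
> 3. *Which benefits of CFG require the unconditional network?*

For the first question, we follow the whole decoding loop. When a token is overproduced, the unconditional branch learns to expect it, and CFG then penalizes it. Let $p_t$ be the true conditional next-token law and $b_t$ the shared error. The loop balances at
$$r_t\propto\big(p_t\,e^{b_t/(1+\lambda)}\big)^{1/\theta},\qquad \theta=\frac{\tau+\lambda}{1+\lambda}.$$
The unconditional model does not appear in this formula. Theorem 1 bounds the deviation from it by the in-context regret of that model, for every architecture, length and temperature. Theorem 3 treats Bayes-optimal models, including ambiguous prompts and data whose diversity is too small for the formula to hold.

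For the second question, stronger feedback removes more bias, but it also suppresses fluctuations that real data have. Balancing the two gives a general upper bound that grows as the cube root of the length, up to regret factors (Corollary 5). Our main technical result, Theorem 6, shows that this exponent is optimal. It finds the exact constant for memoryless sources, over all deterministic schedules of scales and temperatures.

For the third question, a table of token counts can replace the unconditional network in preventing greedy collapse. In contrast, no decoder that sees only the conditional logits can remove an unknown shared error (Proposition 7).

## 2 Related Work

**Classifier-free guidance** was introduced for diffusion by Ho and Salimans (2022) and applied to language models by Sanchez et al. (2023). Its theory mostly concerns diffusion (Bradley and Nakkiran, 2024; Chidambaram et al., 2024; Wu et al., 2024), as does work on optimizing schedules (Chen et al., 2026). Karras et al. (2024) explain quality gains by extrapolation away from a branch with *larger* errors. Our mechanism works when the errors are equal. In token-based image generation, increasing schedules are a known heuristic (Chang et al., 2023), and Xu et al. (2025) observed that the gap between the branches shrinks during decoding. The closest work is Zhou et al. (2026), whose experiments motivate our model of shared errors.

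**Repetition penalties** subtract a second predictor from the logits. Examples use a smaller model (Li et al., 2023), an $n$-gram model of the prefix (Yang et al., 2023), or a compressor (Ginart et al., 2025). The decoder in Section 7 belongs to this family. Our contribution there is the law of its output.

**Self-repellent sampling and derandomization** contain the closest mathematics. Doshi et al. (2023) and Hu et al. (2025) reweight a sampler by a negative power of its empirical frequencies, and prove convergence and variance reduction for a fixed power. Doshi et al. also test increasing powers numerically. Memoryless CFG with a Dirichlet prior and $\tau>0$ is an instance of the scheme of Hu et al., so convergence of frequencies in that case is due to them. Our treatment of greedy decoding uses the idea of Ville (1939) of choosing symbols that keep a martingale from growing. Defensive forecasting (Vovk et al., 2005) and herding (Welling, 2009) are related. Division of distortion by one plus the loop gain is the principle of the feedback amplifier (Black, 1934).

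## 3 Preliminaries

**Auto-regressive models.** The vocabulary $\mathcal X$ has $d+1\ge2$ tokens, and $\Delta$ is its probability simplex. We write $\langle\nu,f\rangle=\sum_a\nu(a)f(a)$, $\operatorname{osc}f=\max f-\min f$, and $H$ for entropy. A *model* $M$ assigns a strictly positive next-token law $m_t$ to each prefix $x_{<t}$, and $M_n=\prod_{t\le n}m_t(x_t)$. The true conditional model for the prompt is $P$, and the true unconditional model is $U$.

**Classifier-free guidance.** Up to additive constants, the network outputs
$$\mathrm{logit}^{\rm cond}_t=\log p_t+b_t+\zeta_t,\qquad \mathrm{logit}^{\rm uncond}_t=\log u_t+b_t .$$
This defines the *shared error* $b_t$ and the *differential error* $\zeta_t$, both arbitrary functions of the prefix. A repetition bias, for example, is $b_t(a)\propto\mathbf 1\{a=x_{t-1}\}$.

For $\lambda,\tau\ge0$, CFG draws $x_t$ from $q_t=\mathrm{softmax}(\mathrm{logit}^\lambda_t/\tau)$. At $\tau=0$ it takes the largest logit, with ties broken in a fixed order. The output law is $Q$. Unless stated otherwise, $\tau+\lambda>0$. The *closed-loop model* $R$ is
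$$r_t\propto\big(p_t\,e^{\zeta_t+b_t/(1+\lambda)}\big)^{1/\theta},\qquad\theta=\frac{\tau+\lambda}{1+\lambda}.\tag{1}$$

**In-context learning.** We say that $U$ *covers* $M$ at cost $K$ if $U_n\ge e^{-K}M_n$ on $\mathcal X^n$. Equivalently, $U$ has log-loss regret at most $K$ against $M$. An exact unconditional model acquires this property from the diversity of its data.

- If the prompt has probability $\omega$, then $U$ covers $P$ at cost $\log(1/\omega)$.
- Let $p^\eta_t\propto p_t\exp(\sum_{j\le k}\eta_jf^j_t)$, where the features depend on the prefix and $\operatorname{osc}f_t^j\le1$. Suppose a fraction $\omega$ of the data comes from $P^\eta$, with $\eta$ uniform on a cube of side $L\ge1$. Then $U$ covers each such $P^\eta$ at cost $\log(1/\omega)+k\log(eLn)$. Indeed, $\log P^\eta_n$ varies by at most $k$ on a subcube of side $1/n$.

In the second example $P$ is arbitrary, and the cost depends only on the number and range of the features. A feature proportional to $\log p_t$ means that the data contain smoother and rougher versions of the scene.

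## 4 The Closed-Loop Law of CFG

A *test* is a sequence of prefix-dependent functions $f_t:\mathcal X\to[0,1]$. Its *$\eta$-tilt* of $R$ is the model with next-token laws proportional to $r_te^{\eta f_t}$. For $\delta\in(0,1)$, put $\kappa=\frac{\tau}{\tau+\lambda}\log\frac1\delta$.

**Theorem 1 (Closed-loop law).** *Let $P$, $U$, $b$ and $\zeta$ be arbitrary.*

1. *(Sampling.) If $\tau>0$ and $U$ covers $R$ at cost $K$, then $Q_n\le e^{\lambda K/\tau}R_n$ pointwise. In particular, $\mathrm{KL}(Q_n\|R_n)\le\lambda K/\tau$.*
2. *(All temperatures.) With probability at least $1-\delta$, and surely if $\tau=0$, we have $U_n\le e^\kappa R_n$ for all $n$. On this event,*
$$\Big|\sum_{t\le n}\big(f_t(x_t)-\langle r_t,f_t\rangle\big)\Big|\le\sqrt{n(K+\kappa)/2}$$
*for every $K>0$ and every test whose two tilts with $\eta=\pm\sqrt{8(K+\kappa)/n}$ are covered by $U$ at cost $K$.*
3. *(Alignment.) If $U$ covers $R$ at cost $K$, then $\sum_{t\le n}\mathbb E_Q\,\mathrm{KL}(r_t\|u_t)\le K$.*

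The proof is in Appendix A. When $K=o(n)$, Part 1 says that every event that is exponentially rare under $R$ stays so under CFG. Part 2 says that even the deterministic output of greedy CFG obeys the Hoeffding bounds of a random sample from $R$.

These statements agree with the experiments of Zhou et al. Their three greedy decoders use $\lambda=0$, $10$ and $\infty$. The effective temperatures are $0$, $10/11$ and $1$, in the observed order of texture complexity. Part 3 accounts for the agreement of the branches, since $u_t$ tracks $r_t$ and $r_t$ is close to $p_t$ when $\lambda$ is large and $\zeta=0$.

One consequence needs no covering assumption.

**Corollary 2 (Prompt adherence).** *Let the prompt $z$ have probability $\omega>0$. Suppose that $\zeta=0$, $\operatorname{osc}b_t\le B$ and $\tau\le1$. On the event of Theorem 1(2), the true posterior of the prompt satisfies*
$$\log\Pr(z\mid x_{1:n})\ge\log\omega-\kappa-n\,\frac{B+(1-\tau)\log(d+1)}{\tau+\lambda}.$$

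> **Finding 1:** When the unconditional branch learns in context, CFG divides both the shared error and the temperature offset $1-\tau$ by $1+\lambda$.

## 5 CFG in Bayes-Optimal Texture Models

We now derive the in-context learning from a data model. Each position has a *context* $s_t$ in a finite set, which is any function of the prefix. It may record the left and upper neighbors and the region of the image.

An image has a latent texture $(w_s)_s$ with $w_s\in\Delta$, and $x_t$ is drawn from $w_{s_t}$. The $w_s$ are independent with priors $\Pi^{\rm c}_s$ under $P$, and independent with priors $\Pi^{\rm u}_s$ under $U$. All priors give full mass to strictly positive vectors. The predictions $p_t$ and $u_t$ are the posterior means. The errors depend only on the context, and may be zero.

The likelihood factorizes, so predictions in context $s$ depend only on the tokens emitted earlier in that context. We can thus run an independent infinite decoder for each context, and read $x_t$ from the decoder of $s_t$. We fix one context and drop it from the notation. Let $\nu_N$ be the empirical law of its first $N$ tokens, and let $p_{N+1}$ be its next conditional prediction.

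**Assumption (Convex diversity).** The prior $\Pi^{\rm u}$ is supported on a compact convex set $\mathcal W$, and $\Pi^{\rm u}\ge c_0\,\mathrm{Unif}(\mathcal W)$ for some $c_0\in(0,1]$.

The set $\mathcal W$ may have any dimension. The prior $\Pi^{\rm c}$ is arbitrary, with support $\mathcal C$. Write $r(p)$ for the map (1), and define
$$\Phi(\nu)=\max_{w\in\mathcal W}\langle\nu,\log w\rangle,\qquad F_p(\nu)=\langle\nu,(1+\lambda)(\log p+\zeta)+b\rangle-\lambda\Phi(\nu)+\tau H(\nu),$$
$$\Gamma_N=\max_\nu F_{p_{N+1}}(\nu)-F_{p_{N+1}}(\nu_N),\qquad K_N=d\log(N+1)+1+\log(1/c_0).$$

**Theorem 3 (Variational law).**

1. *(Specific prompts.) Let $\mathcal C=\{p\}$. With probability at least $1-\delta$, and surely if $\tau=0$, we have $\Gamma_N\le(\tau+\lambda)(K_N+\kappa)/N$ for all $N$. When $\mathcal W=\Delta$, this reads*
$$\mathrm{KL}(\nu_N\|r(p))\le(K_N+\kappa)/N .$$
2. *(Exact condition.) Let $\mathcal C=\{p\}$ and $\tau,\lambda>0$. Then $\nu_N$ converges almost surely to the unique maximizer of $F_p$. This maximizer is $r(p)$ if and only if $r(p)\in\mathcal W$.*
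3. *(Ambiguous prompts.) For every $\Pi^{\rm c}$, almost surely $\sum_N\Gamma_N/N<\infty$. If $\mathcal W=\Delta$ and $\mathcal C$ is convex, then almost surely every limit point $\nu$ of $(\nu_N)$ equals $r(p)$ for some $p\in\arg\max_{w\in\mathcal C}\langle\nu,\log w\rangle$.*

The proof is in Appendix B. If $\mathcal W=\{u\}$, nothing is learned in context. With exact logits and $\tau>0$, the maximizer is then the familiar law proportional to $(p^{1+\lambda}/u^\lambda)^{1/\tau}$. Theorem 3 interpolates between that formula and (1).

For a concrete case, let the two tokens be "flat" and "textured", and identify a law with its probability of texture.

**Corollary 4 (Collapse and recovery with exact logits).** *Let $b=\zeta=0$, $\mathcal W=[0,1]$ and $\mathcal C=[a,a']\subset[0,\frac12)$. Unguided greedy decoding emits only flat tokens. For $\lambda>0$ and $0\le\tau<1$, almost surely*
$$\nu_N\to\frac{a^{1/\theta}}{a^{1/\theta}+(1-a)^{1/\theta}} .$$

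For $a=0.2$, greedy CFG with $\lambda=10$ restores a texture density of about $0.179$. The limit depends only on the least textured source that the prompt allows, so the diversity within $\mathcal C$ is lost.

> **Finding 2:** Sparse textures make greedy decoding collapse even with exact logits. In this model, CFG restores a positive texture density exactly when the prompt excludes flat images, that is, when $a>0$.

## 6 Optimal Correction of Shared Errors

At $\tau=1$ an exact conditional model is a perfect sampler, so guidance can improve the distribution only by correcting errors. Theorem 1 gives a general guarantee.

**Corollary 5.** *Let $\tau=1$, $\operatorname{osc}b_t\le B$ and $\operatorname{osc}\zeta_t\le B'$. If $U$ covers $R$ at cost $K>0$, then*
$$\mathrm{KL}(Q_n\|P_n)\le2\lambda K+\frac n4\Big(\frac B{1+\lambda}+B'\Big)^2 .$$
*For $B'=0$ and $\lambda=(nB^2/4K)^{1/3}$, the bound is at most $2(nB^2K^2)^{1/3}$.*

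In the texture model with a specific prompt and $\mathcal W=\Delta$ in each context, Lemma 8 gives $K=O(\log n)$. A shared repetition bias then costs only $O(n^{1/3}\log^{2/3}n)$.

We now find the exact optimum for one context. Let $P_n=p^{\otimes n}$, and let $U$ be the mixture of i.i.d. sources under any Dirichlet prior. Let $b$ be a fixed vector and $\zeta=0$. Fix a nonempty set $\mathcal T\subset(0,\infty)$ of allowed temperatures. A *schedule* is a deterministic sequence $(\lambda_t,\tau_t)\in[0,\infty)\times\mathcal T$, $0\le t<n$, whose $t$-th pair is used for token $t+1$. It may depend on $n$, $p$ and $b$, and need not be monotone or slowly varying. Put
$$\sigma^2=\inf_{\tau\in\mathcal T}\ \mathrm{Var}_p\Big(\frac{b+(1-\tau)\log p}{\tau}\Big).$$
This measures the error that temperature alone cannot remove. For $\mathcal T=\{1\}$ it equals $\mathrm{Var}_p(b)$.

**Theorem 6 (Cube-root law).** *Suppose $\sigma>0$, and let $n\to\infty$.*

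1. *(No guidance.) There is $c>0$ such that every schedule with $\lambda_t\equiv0$ has $\mathrm{KL}(Q_n\|P_n)\ge cn$.*
2. *(Best guidance.)*
$$\inf_{\text{schedules}}\mathrm{KL}(Q_n\|P_n)=\Big(\frac34+o(1)\Big)\Big(\frac{\pi^2\sigma^2d^2\,n}{2}\Big)^{1/3}.$$
3. *(Optimal schedule.) For $\mathcal T=\{\tau\}$, this asymptotic value is attained by the increasing schedule with $\lambda_0=0$ and*
$$\lambda_t=\tau\Big(\frac{4\sigma^2n}{\pi d}\Big)^{1/3}\frac{\varphi_t-\sin\varphi_t}{1-\cos\varphi_t},\qquad\text{where }\ \varphi_t-\sin\varphi_t=\frac{\pi t}n .$$

### 6.1 Proof Sketch

Take $\tau=1$ and center $b$. Let $Z_t$ be the excess of the token counts over $tp$, divided coordinatewise by $p$. To first order, $Z_t$ has drift $b-Z_t/g_t$, where $g_t=t/\lambda_t$. Each token adds half the squared drift to the KL divergence.

The bias is cancelled once $Z_t$ reaches $g_tb$. Moving this set point costs $\sigma^2\dot g^2/2$ per token. Holding $Z_t$ near it against sampling noise in $d$ directions costs $d/(4g)$ per token. With $g_t=n^{2/3}h(t/n)$, the total is $n^{1/3}\mathcal A(h)$, where
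$$\mathcal A(h)=\int_0^1\Big(\frac{\sigma^2}2h'^2+\frac d{4h}\Big)dx,\qquad h(0)=0.\tag{2}$$
This is the action of radial motion under inverse-square attraction, and its minimizer is a cycloid.

The main difficulty is the lower bound, since an arbitrary schedule need not stay in the linear regime. We show that small KL divergence forces it to do so at most times. We then measure the cost of confinement by comparing two independent runs. Appendix C gives the full proof.

> **Finding 3:** CFG reduces the cost of a shared error from order $n$ to order $n^{1/3}$, and no deterministic schedule does better.

## 7 The Role of the Second Forward Pass

**Proposition 7.**

1. *In the texture model with exact conditional logits, replace the unconditional logit of token $a$ by $\log(1+\#\{i<t:s_i=s_t,\ x_i=a\})$. Then Theorem 3 and Corollary 4 hold with $\mathcal W=\Delta$ and $c_0=1$.*
2. *Let $p\ne p'$ be positive laws and $b=\log(p'/p)$. Consider the memoryless instance with truth $p$ and shared error $b$, and the one with truth $p'$ and no error. Any decoder that sees only conditional logits has KL divergence at least $-n\log\sum_a\sqrt{p(a)p'(a)}$ from the truth on one of them.*

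Under a uniform prior, CFG with $\tau=1$ and $\lambda=n^{1/3}$ achieves $O(n^{1/3}\log n)$ on both instances, by Corollary 5. Part 2 does not restrict methods that read internal activations, such as AttnReuse of Zhou et al.

## 8 Conclusion

In AR models, CFG closes a feedback loop through the in-context learning of the unconditional branch. The loop sets the effective temperature to $(\tau+\lambda)/(1+\lambda)$, turns greedy decoding into a derandomized sampler, and reduces the cost of shared errors to the cube root of the length.

The results have three limitations. We have not measured the covering cost or the differential error of trained image models, and the guarantees are useful only when these are small. The count-based results need sequences that are long compared with the number of context–token pairs. The sharp constant is proved for memoryless sources and deterministic schedules, and remains open for Markov sources and adaptive schedules.

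## Appendix A. Proof of Theorem 1 and Its Corollaries

We use Ville's inequality: a nonnegative martingale of mean one ever exceeds $1/\delta$ with probability at most $\delta$.

**Proof of Theorem 1.** By (1), up to an additive constant,
$$\mathrm{logit}^\lambda_t=(\tau+\lambda)\log r_t-\lambda\log u_t .$$
For $\tau>0$, put $\alpha=\lambda/\tau$. Then $q_t=r_t(r_t/u_t)^\alpha/S_t$, and Jensen's inequality gives
$$S_t=\langle r_t,(u_t/r_t)^{-\alpha}\rangle\ge\langle r_t,u_t/r_t\rangle^{-\alpha}=1.$$
Hence
$$Q_n\le R_n(R_n/U_n)^\alpha,\tag{3}$$
which proves Part 1.

Inequality (3) also reads $(U_n/R_n)^{1+\alpha}\le U_n/Q_n$. The right side is a martingale of mean one under $Q$. So $U_n\le e^\kappa R_n$ for all $n$, with probability at least $1-\delta$. For $\tau=0$, the chosen token maximizes $r_t/u_t$. Both vectors sum to one, so $u_t(x_t)\le r_t(x_t)$, and $U_n\le R_n$ surely.

Let $X$ be the sum in Part 2, and let $R^\eta$ be either tilt. Hoeffding's lemma and covering give
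$$\eta X-n\eta^2/8\le\log(R_n^\eta/R_n)\le K+\log(U_n/R_n)\le K+\kappa .$$
The two stated values of $\eta$ prove Part 2.

Finally, $q_t$ either reweights $r_t$ by a nondecreasing function of $r_t/u_t$, or is concentrated on a maximizer of this ratio. In both cases $\langle q_t,\log(r_t/u_t)\rangle\ge\mathrm{KL}(r_t\|u_t)$. The expectations of the left sides sum to $\mathbb E_Q\log(R_n/U_n)\le K$. This proves Part 3. ∎

**Proof of Corollary 2.** We have $r_t\propto p_te^{f/(\tau+\lambda)}$ with $f=b_t+(1-\tau)\log p_t$. By Jensen's inequality,
$$\log\frac{r_t(a)}{p_t(a)}\le\frac{f(a)-\langle p_t,f\rangle}{\tau+\lambda}\le\frac{B+(1-\tau)H(p_t)}{\tau+\lambda}.$$
Now use $\Pr(z\mid x_{1:n})=\omega P_n/U_n\ge\omega e^{-\kappa}P_n/R_n$. ∎

**Proof of Corollary 5.** Here $r_t\propto p_te^f$ with $\operatorname{osc}f\le B''=B/(1+\lambda)+B'$. The function $\psi(s)=\log\langle p_t,e^{sf}\rangle$ has $\psi''\le B''^2/4$, since $\psi''$ is a variance of $f$. Thus
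$$\log\langle r_t,r_t/p_t\rangle=\psi(2)-2\psi(1)+\psi(0)\le B''^2/4 .$$
Iterated conditioning gives $\log\mathbb E_R[R_n/P_n]\le nB''^2/4$. By the Gibbs variational inequality,
$$\mathbb E_Q\log(R_n/P_n)\le\mathrm{KL}(Q_n\|R_n)+nB''^2/4 .$$
Add $\mathrm{KL}(Q_n\|R_n)$ to both sides and apply Theorem 1(1). For the stated $\lambda$, the bound is at most $3\lambda K\le2(nB^2K^2)^{1/3}$. ∎

## Appendix B. Proof of Theorem 3 and Its Consequences

Time is counted within the fixed context.

### Step 1: Two Bounds on Bayes Mixtures

**Lemma 8.** *We have $\log U_N\ge N\Phi(\nu_N)-K_N$ and $\log P_N\le N\langle\nu_N,\log p_{N+1}\rangle$.*

*Proof.* Let $\mathcal L(w)=\prod_{t\le N}w(x_t)$. For the first bound we use the shrinking argument of Blum and Kalai (1999). Let $\hat w$ maximize $\mathcal L$ on $\mathcal W$, and let $\epsilon=1/(N+1)$. The set $(1-\epsilon)\hat w+\epsilon\mathcal W$ has prior mass at least $c_0\epsilon^d$. On it, $\mathcal L\ge(1-\epsilon)^N\mathcal L(\hat w)\ge\mathcal L(\hat w)/e$.

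For the second bound, $\mathcal L^{1/N}$ is a geometric mean and hence concave. Since $p_{N+1}$ is the posterior mean, two applications of Jensen's inequality give
$$\mathcal L(p_{N+1})^{1/N}\ge\frac{\int\mathcal L^{1+1/N}d\Pi^{\rm c}}{\int\mathcal L\,d\Pi^{\rm c}}\ge P_N^{1/N}.\qquad∎$$

### Step 2: The Optimality Gap

The set $\mathcal W$ contains a strictly positive vector, so $\Phi$ is bounded. It is a supremum of linear functions, so it is convex and lower semicontinuous. Hence $G(p)=\max F_p$ is attained. It is bounded above uniformly in $p$. Evaluating $F_p$ at the point mass on the most likely token of $p$ shows that it is also bounded below.

Let $y_t=(1+\lambda)(\log p_t+\zeta)+b-\lambda\log u_t$. For the emitted token, at every $\tau\ge0$,
$$y_t(x_t)-\tau\log q_t(x_t)=\max_\nu\{\langle\nu,y_t\rangle+\tau H(\nu)\}\ge G(p_t).$$
The inequality holds because convexity gives $u_t\in\mathcal W$. Summing over $t$,
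$$\sum_{t\le N}G(p_t)\le(1+\lambda)\log P_N-\lambda\log U_N+N\langle\nu_N,(1+\lambda)\zeta+b\rangle-\tau\log Q_N.\tag{4}$$

The last term vanishes if $\tau=0$. For $\tau>0$, let $U^\circ$ be the mixture under the uniform prior on $\Delta$. Apply Ville's inequality to $U^\circ_N/Q_N$ and Lemma 8 to $U^\circ$. With probability at least $1-\delta$, for all $N$,
$$-\log Q_N\le NH(\nu_N)+K_N+\log(1/\delta).$$

Put $\bar G_N=N^{-1}\sum_{t\le N}G(p_t)$ and $\epsilon_N=(\tau+\lambda)(K_N+\kappa)/N$. Inserting these bounds and Lemma 8 into (4) gives $\bar G_N\le F_{p_{N+1}}(\nu_N)+\epsilon_N$. Therefore
$$0\le\Gamma_N\le G(p_{N+1})-\bar G_N+\epsilon_N=(N+1)(\bar G_{N+1}-\bar G_N)+\epsilon_N.\tag{5}$$

### Step 3: Specific Prompts

If $\mathcal C=\{p\}$, then $\bar G_N$ is constant, and (5) gives $\Gamma_N\le\epsilon_N$. Let
$$D(\nu)=\min_{w\in\mathcal W}\mathrm{KL}(\nu\|w)=-H(\nu)-\Phi(\nu).$$
This function is convex, because KL divergence is jointly convex and $\mathcal W$ is convex. With $r=r(p)$,
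$$F_p(\nu)=\text{const}-(\tau+\lambda)\,\mathrm{KL}(\nu\|r)+\lambda D(\nu).\tag{6}$$
If $\mathcal W=\Delta$, then $D=0$, which completes Part 1.

For $\tau>0$, the function $F_p$ is strictly concave and upper semicontinuous. Since $\Gamma_N\to0$ almost surely, $\nu_N$ converges to its unique maximizer.

If $r\in\mathcal W$, then $D\le\mathrm{KL}(\cdot\|r)$, so (6) is maximized at $r$. If $r\notin\mathcal W$, then $D(r)>0$. Take $w\in\mathcal W$ and $\nu=r+\epsilon(r-w)$ with small $\epsilon>0$. Convexity gives $D(\nu)\ge(1+\epsilon)D(r)$, while $\mathrm{KL}(\nu\|r)=O(\epsilon^2)$. So $r$ is not a maximizer. This proves Part 2.

### Step 4: Ambiguous Prompts

Divide (5) by $N+1$ and telescope, as in the analysis of fictitious play by Monderer and Shapley (1996). The sequence $\bar G_N$ is bounded, $\sum\epsilon_N/N$ is finite, and $\delta$ is arbitrary. So $\sum\Gamma_N/N<\infty$ almost surely.

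Now let $\mathcal W=\Delta$, let $\mathcal C$ be convex, and suppose $\nu_{N_j}\to\nu$. For each $\epsilon>0$, summability implies that the minimum of $\Gamma_N$ over $N_j\le N\le(1+\epsilon)N_j$ tends to zero. On this range, $\|\nu_N-\nu_{N_j}\|_1\le2\epsilon$. Hence there is a sequence of indices along which $\nu_N\to\nu$, $\Gamma_N\to0$ and $p_{N+1}\to p\in\mathcal C$. By (6), Pinsker's inequality and the continuity of $r(\cdot)$ on $\Delta$, we get $\nu=r(p)$.

Let $w\in\mathcal C$ be strictly positive. Each set $\{w':w'\ge e^{-\epsilon}w\}$ has positive prior mass, so $N^{-1}\log P_N\ge\langle\nu_N,\log w\rangle-o(1)$. By upper semicontinuity and Lemma 8, along our sequence,
$$\langle\nu,\log p\rangle\ge\limsup\,\langle\nu_N,\log p_{N+1}\rangle\ge\langle\nu,\log w\rangle .$$
Mixing with a positive element of $\mathcal C$ extends this to every $w\in\mathcal C$. This proves Part 3. ∎

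**Proof of Corollary 4.** Every posterior mean lies in $[a,a']$, so unguided greedy decoding always picks the flat token. For $\tau<1$ we have $\theta<1$, and thus $r(p)<p$ on $(0,\frac12)$. By Theorem 3(3), a limit point satisfies $\nu=r(p)$, where $p$ is the point of $[a,a']$ nearest to $\nu$. If $p>a$, then $\nu\ge p>r(p)$, a contradiction. So every limit point equals $r(a)$. ∎

**Proof of Proposition 7.** The smoothed counts are, up to normalization, the predictions of $U^\circ$. Theorem 3 uses no relation between the two priors, so Part 1 follows.

In Part 2 the conditional logits of the two instances coincide, so the decoder has the same output law $Q_n$ on both. By Jensen's inequality,
$$\tfrac12\mathrm{KL}(Q_n\|P_n)+\tfrac12\mathrm{KL}(Q_n\|P_n')\ge-\log\sum_x\sqrt{P_nP_n'}=-n\log\sum_a\sqrt{p(a)p'(a)}.\qquad∎$$

## Appendix C. Proof of Theorem 6

**Proof Roadmap.** Step 1 rewrites CFG as a controlled random walk, and Step 2 minimizes the action (2). Steps 3–5 prove the lower bound for arbitrary schedules. Steps 6–7 show that the cycloid schedule attains it. Constants $c,C>0$ do not depend on $n$ or $t$.

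### Step 1: A Controlled Random Walk

In this appendix, $u_t$, $q_t$ and $\mathbb E_t$ refer to the state after $t$ tokens. Put $f\cdot g=\langle p,fg\rangle$, $|f|^2=f\cdot f$ and $[f]=f-\langle p,f\rangle$. Let $\mathcal H=\{f:\langle p,f\rangle=0\}$.

Let $A$ be the sum of the Dirichlet parameters, and let $T=t+A$. Then $Tu_t(a)$ is the count of $a$ plus its Dirichlet parameter. Define the following elements of $\mathcal H$:
$$Z_t=T(u_t/p-1),\qquad v_t=q_t/p-1,\qquad \xi_t=Z_{t+1}-Z_t=\mathbf 1_{x_{t+1}}/p-1 .$$
Both $\xi_t$ and $v_t$ are bounded, and
$$\mathbb E_t\xi_t=v_t,\qquad\mathbb E_t|\xi_t|^2=\sum_aq_t(a)\Big(\frac1{p(a)}-1\Big)=d+O(|v_t|).\tag{7}$$
The chain rule gives $\mathrm{KL}(Q_n\|P_n)=\sum_{t<n}\mathbb E\,\mathrm{KL}(q_t\|p)$. Taylor expansion and Pinsker's inequality give
$$\mathrm{KL}(q_t\|p)=\tfrac12|v_t|^2+O(|v_t|^3),\qquad\mathrm{KL}(q_t\|p)\ge c|v_t|^2.\tag{8}$$

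Let $\Psi(y)=[\log(1+y)]$ for $y\in\mathcal H$ with $y>-1$. Its inverse is $f\mapsto e^f/\langle p,e^f\rangle-1$. Both maps are smooth, fix $0$, and have identity derivative there. So for small $y$ and $y'$,
$$|\Psi(y)-\Psi(y')-(y-y')|\le C(|y|+|y'|)\,|y-y'|.\tag{9}$$
With $\alpha_t=\lambda_t/\tau_t$ and $\beta_t=[b+(1-\tau_t)\log p]/\tau_t$, the CFG rule is exactly
$$\Psi(v_t)=\beta_t-\alpha_t\Psi(Z_t/T),\qquad|\beta_t|\ge\sigma.\tag{10}$$
If $\alpha_t=0$, then (10) forces $|v_t|\ge c$. Together with (8), this proves Part 1.

### Step 2: The Variational Problem

**Lemma 9.** *Among absolutely continuous $h\ge0$ with $h(0)=0$, the minimum of $\mathcal A$ is $J^*=\frac34(\pi^2\sigma^2d^2/2)^{1/3}$. It is attained by*
$$h\Big(\frac{\varphi-\sin\varphi}\pi\Big)=\frac{h_*}2(1-\cos\varphi),\qquad0\le\varphi\le\pi,\qquad h_*=\Big(\frac{2d}{\pi^2\sigma^2}\Big)^{1/3}.\tag{11}$$

*Proof.* We may assume that $\bar h=\max h>0$. Subtract $d/(4\bar h)$ from the integrand and apply the AM–GM inequality to what remains:
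$$\mathcal A(h)\ge\frac d{4\bar h}+\sigma\sqrt{\frac d2}\int_0^1|h'|\sqrt{\frac1h-\frac1{\bar h}}\,dx\ge\frac d{4\bar h}+\pi\sigma\sqrt{\frac{d\bar h}8}.$$
The last step uses $\int_0^{\bar h}\sqrt{1/y-1/\bar h}\,dy=\frac\pi2\sqrt{\bar h}$. The right side has its minimum $J^*$ at $\bar h=h_*$.

The curve (11) increases from $0$ to $h_*$, with $h'=\frac{\pi h_*}2\cot\frac\varphi2$. It satisfies $\frac{\sigma^2}2h'^2=\frac d4(1/h-1/h_*)$, so both inequalities are equalities. ∎

### Step 3: The Cost of the Mean

Take any schedules and any subsequence along which $n^{-1/3}\mathrm{KL}(Q_n\|P_n)\to J<\infty$. We must show that $J\ge J^*$.

By (8), $\sum_t\mathbb E|v_t|^2\le Cn^{1/3}$. The process $Z_t-\sum_{i<t}v_i$ is a martingale with bounded increments. Cauchy–Schwarz therefore gives $\mathbb E|Z_t|^2\le Cn^{4/3}$.

Let $\eta=n^{-1/12}$ and $\bar v_t=v_t\mathbf 1\{|v_t|\le\eta\}$. Then
$$\mathrm{KL}(Q_n\|P_n)\ge\Big(\frac12-o(1)\Big)\sum_t\mathbb E|\bar v_t|^2,\qquad\sum_t\mathbb E|v_t-\bar v_t|\le Cn^{5/12}.\tag{12}$$
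Define $h_n(t/n)=\sigma^{-1}n^{-2/3}\big|\sum_{i<t}\mathbb E\bar v_i\big|$, and interpolate linearly. Then
$$\sigma^2\int_0^1h_n'^2\le n^{-1/3}\sum_t|\mathbb E\bar v_t|^2\le C .$$
Along a further subsequence, $h_n$ converges uniformly and weakly in $H^1[0,1]$ to some $h\ge0$ with $h(0)=0$. Weak lower semicontinuity and (12) give
$$\liminf n^{-1/3}\sum_t|\mathbb E\bar v_t|^2\ge\sigma^2\int_0^1h'^2,\qquad|\mathbb EZ_t|=\sigma n^{2/3}\big(h(t/n)+o(1)\big),\tag{13}$$
where the second estimate is uniform in $t$.

### Step 4: A Small Mean Forces Strong Feedback

Let $\mathcal G_t=\{|v_t|\le\eta,\ |Z_t|\le\eta T\}$. Markov's inequality gives
$$\sum_t\Pr(\mathcal G_t^c)\le\frac{Cn^{1/3}}{\eta^2}+n^{5/6}+1+\sum_{t\ge n^{5/6}}\frac{Cn^{4/3}}{\eta^2t^2}\le Cn^{5/6}.$$
Call $t$ *regular* if $\Pr(\mathcal G_t^c)\le\eta$. All but $O(n^{11/12})$ times are regular.

Fix a regular $t$, with $n$ large. On $\mathcal G_t$, equation (10) gives $\alpha_t\Psi(Z_t/T)=\beta_t+O(\eta)$. Since $|\beta_t|\ge\sigma$, we have $\alpha_t>0$. Put $g_t=T/\alpha_t$, which is deterministic. By (9),
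$$|Z_t-g_t\beta_t|\le C\eta\,g_t|\beta_t|\quad\text{on }\mathcal G_t .$$
By Cauchy–Schwarz, $\mathcal G_t^c$ contributes at most $Cn^{2/3}\sqrt\eta$ to $\mathbb EZ_t$. Hence $|\mathbb EZ_t|\ge(1-C\eta)\sigma g_t-o(n^{2/3})$. With (13), this yields
$$g_t\le n^{2/3}\big(h(t/n)+o(1)\big)\quad\text{uniformly over regular }t.\tag{14}$$

### Step 5: The Cost of Confinement

Run an independent copy of the decoder, marked by primes. Put $D_t=Z_t-Z_t'$ and $w_t=\bar v_t-\bar v_t'$. Then
$$\mathbb E|\bar v_t|^2=|\mathbb E\bar v_t|^2+\tfrac12\mathbb E|w_t|^2.\tag{15}$$
Let $\mathcal B_t$ be the event that $t$ is not regular or that one of $\mathcal G_t$, $\mathcal G_t'$ fails. By Step 4, $\sum_t\Pr(\mathcal B_t)=o(n)$.

Fix an interval $I\subset[0,1]$ and a number $h_I>\sup_Ih$, and put $g=h_In^{2/3}$. Let $t/n\in I$. Outside $\mathcal B_t$, subtracting the two copies of (10) and using (9) gives $|w_t|=(1+O(\eta))|D_t|/g_t$. By (14), for large $n$,
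$$|D_t|\le g|w_t|\quad\text{outside }\mathcal B_t.\tag{16}$$

Fix $M\ge1$, and let $L=Mg$ and $f(D)=L(1-e^{-|D|^2/L})$. Direct differentiation gives
$$0\le f\le L,\qquad|\nabla f|\le\min(2|D|,\sqrt L),\qquad\nabla^2f\succeq\max(2-6|D|^2/L,\,-2)\,\mathrm{Id}.$$
The increments of $D_t$ are bounded and have conditional mean $v_t-v_t'$. Outside $\mathcal B_t$, their conditional second moment is $2d+O(\eta)$ by (7). There, Taylor's formula and (16) give
$$\begin{aligned}\mathbb E_tf(D_{t+1})-f(D_t)&\ge-2|D_t||w_t|+2d-C\eta-C(|D_t|^2+1)/L\\&\ge2d-o(1)-(2+C/M)\,g|w_t|^2 ,\end{aligned}$$
with $C$ independent of $M$. On $\mathcal B_t$, we use $\sqrt L|w_t|\le g|w_t|^2+M/4$ to get
$$\mathbb E_tf(D_{t+1})-f(D_t)\ge-g|w_t|^2-M/4-C-\sqrt L\big(|v_t-\bar v_t|+|v_t'-\bar v_t'|\big).$$

Take expectations and sum over $t/n\in I$. The left sides telescope to at most $L=o(n)$. By (12), the terms with $\sqrt L$ total $O(n^{3/4})$. The other losses on $\mathcal B_t$ total $o(n)$. Hence
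$$(2+C/M)\,g\sum_{t/n\in I}\mathbb E|w_t|^2\ge2d|I|\,n-o(n).$$
Letting $n\to\infty$ and then $M\to\infty$ gives
$$\liminf n^{-1/3}\sum_{t/n\in I}\mathbb E|w_t|^2\ge d|I|/h_I .$$

Apply this to each interval of a partition of $[0,1]$, with $h_I=\sup_Ih+\epsilon$. By (12), (13) and (15),
$$J\ge\frac{\sigma^2}2\int_0^1h'^2+\frac d4\sum_I\frac{|I|}{\sup_Ih+\epsilon}.$$
Refine the partition, and then let $\epsilon\downarrow0$ by monotone convergence. This gives $J\ge\mathcal A(h)\ge J^*$, which is the lower bound in Part 2.

### Step 6: Stability of the Cycloid Schedule

For the upper bound it suffices to treat $\mathcal T=\{\tau\}$ and then take the infimum over $\tau$. So $\beta_t=\beta$ and $|\beta|=\sigma$. From now on, let $h$ be the curve (11), and set
$$g_t=n^{2/3}h(t/n),\qquad\alpha_t=t/g_t,\qquad\gamma_t=g_{t+1}-g_t,\qquad\ell=t^{1/3}.$$
Then $\lambda_t=\tau\alpha_t$ is the schedule of Part 3. It increases because $h$ is strictly concave and $h(0)=0$.

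We have $h(x)\asymp x^{2/3}$ and $0\le h'(x)\le Cx^{-1/3}$. Hence $g_t\asymp\ell^2$, $\alpha_t\asymp\ell$ and $0\le\gamma_t\le C/\ell$. We work at times $t\ge t_0$, for a large constant $t_0$. Earlier tokens cost $O(1)$.

Define the set point $z_t=T\,\Psi^{-1}(\beta/\alpha_t)$, and let $Y_t=Z_t-z_t$. We can write $\Psi^{-1}(s\beta)=s\beta+s^2\chi(s)$ with $\chi$ smooth. The sequence $1/\alpha_t$ is $O(\ell^{-1})$ and has increments $O(\ell^{-4})$. Therefore
$$z_{t+1}-z_t=\gamma_t\beta+O(\ell^{-2}).\tag{17}$$

**Lemma 10.** *For $t_0\le t<n$,*
$$Y_t\cdot v_t\le-c|Y_t|\min(1,|Y_t|/\ell^2),\qquad|v_t+Y_t/g_t|\le C\big(|Y_t|/\ell^3+|Y_t|^2/\ell^4\big),\qquad\mathbb E\,e^{|Y_t|/\ell}\le C.$$

*Proof.* We drop the index $t$. Let $\tilde Y=Y/(1+z/T)$ coordinatewise, so that $|\tilde Y-Y|\le C|Y|/\ell$. Equation (10) becomes
$$\Psi(v)=-\alpha\,[\log(1+\tilde Y/T)].\tag{18}$$
Thus $v(a)$ is a decreasing function of $\tilde Y(a)$. Since $v$ is centered,
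$$\tilde Y\cdot v=\tfrac12\sum_{a,a'}p(a)p(a')\big(\tilde Y(a)-\tilde Y(a')\big)\big(v(a)-v(a')\big)\le-c\operatorname{osc}\tilde Y\operatorname{osc}v .$$
Since $Y$ is centered, $\min\tilde Y\le0\le\max\tilde Y$, and so $\operatorname{osc}\tilde Y\ge c|Y|$. For large $t_0$ it follows that $Y\cdot v\le-c|Y||v|$.

Next, $|\tilde Y|\le CT$, so (18) gives $\operatorname{osc}\log(1+v)\ge c\alpha|Y|/T\ge c|Y|/\ell^2$. Hence $|v|\ge c\min(1,|Y|/\ell^2)$. This proves the first bound.

The second bound is immediate if $|Y|\ge\ell^2$, because $v$ is bounded. Otherwise the right side of (18) is bounded and equals $-Y/g+O(|Y|/\ell^3)$. Expanding $\Psi^{-1}$ proves the bound.

For the third bound, let $\rho(y)=(1+|y|^2/\ell^2)^{1/2}$ and $\delta\rho=\rho(Y_{t+1})-\rho(Y_t)$, with $\ell$ held at its value at time $t$. The increment of $Y$ is bounded, with conditional mean $v+O(1/\ell)$. So $|\delta\rho|\le C/\ell$, and concavity of the square root gives
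$$\mathbb E_t\,\delta\rho\le\ell^{-2}\big(C+Y\cdot v/\rho(Y)\big).$$
Let $M\ge1$. By the first bound, $Y\cdot v/\rho(Y)$ is nonpositive, and it is at most $-c\min(\ell,M)$ when $|Y|\ge M\ell$. Thus
$$\mathbb E_te^{\delta\rho}\le1+\ell^{-2}\big(C-c\min(\ell,M)\mathbf 1\{|Y|\ge M\ell\}\big).$$
For large constants $M$ and $t_0$, this implies
$$\mathbb E_te^{\rho(Y_{t+1})}\le(1-\ell^{-2})\,e^{\rho(Y_t)}+C'\ell^{-2}.$$
Increasing $\ell$ only decreases $\rho$, and $Y_{t_0}$ is bounded. Induction on $t$ completes the proof. ∎

### Step 7: The Cost of the Cycloid Schedule

By Lemma 10, $v_t=-Y_t/g_t+\varepsilon_t$ with $\mathbb E|\varepsilon_t|^2\le C\ell^{-4}$, and $\mathbb E|v_t|^3\le C\ell^{-3}$. So (8) gives
$$\mathbb E\,\mathrm{KL}(q_t\|p)=\frac{\mathbb E|Y_t|^2}{2g_t^2}+O(1/t)\le Ct^{-2/3}.\tag{19}$$
For fixed $\epsilon>0$, the times $t\le\epsilon n$ therefore cost at most $C(\epsilon n)^{1/3}+O(1)$.

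Let $m_t=\mathbb EY_t$ and $V_t=\mathbb E|Y_t-m_t|^2$. By (7) and (17),
$$m_{t+1}=(1-1/g_t)\,m_t-\gamma_t\beta+O(\ell^{-2}),\qquad V_{t+1}=(1-1/g_t)^2\,V_t+d+O(\ell^{-1}).$$
Below, implied constants may depend on $\epsilon$. The curve $h$ is smooth on $[\epsilon/2,1]$. So for $t\ge\epsilon n/2$, the increments of $g_t\gamma_t$ are $O(n^{-2/3})$. The differences $\tilde m_t=m_t+g_t\gamma_t\beta$ and $\tilde V_t=V_t-dg_t/2$ then satisfy
$$\tilde m_{t+1}=(1-1/g_t)\,\tilde m_t+O(n^{-2/3}),\qquad\tilde V_{t+1}=(1-1/g_t)^2\,\tilde V_t+O(n^{-1/3}).$$
Their values at time $\lceil\epsilon n/2\rceil$ are $O(n^{2/3})$, and are damped by a factor $e^{-c\epsilon n^{1/3}}$ by time $\epsilon n$. Summing the geometric series gives $\tilde m_t=O(1)$ and $\tilde V_t=O(n^{1/3})$ for $t\ge\epsilon n$. Substituting into (19),
$$\mathbb E\,\mathrm{KL}(q_t\|p)=\frac{\sigma^2\gamma_t^2}2+\frac d{4g_t}+O(1/n),\qquad t\ge\epsilon n .$$
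After division by $n^{1/3}$, the sum of these terms converges to the integral in (2) over $[\epsilon,1]$. Hence
$$\limsup n^{-1/3}\,\mathrm{KL}(Q_n\|P_n)\le J^*+C\epsilon^{1/3},$$
with $C$ independent of $\epsilon$. Letting $\epsilon\downarrow0$ proves Part 3 and the upper bound in Part 2. ∎
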